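# The Price of Being Remembered: Safety Stock When Recommendations Persist

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can protect a scarce product by recommending others, but it cannot retract a recommendation. It can only wait for customers to forget. We ask how customer memory affects the best attainable cost in the inventory and recommendation model of Jiang, Han, Peng, and Zhang (2025). We first determine the optimal long-run cost up to a constant factor, uniformly in the market size, the assortment size, the lead time, the cost of recommending, and an arbitrary profile of customer memories. Long memory is harmful even when recommending is free. If each product sells $\lambda$ units per period and customers forget at rate $\delta$, the cost per product is of order $(\lambda/\delta)^{1/3}$ once memory and lead time are long. We then derive a safety-stock formula for large assortments and high service levels. For long lead times and a willingness ceiling $\bar R\le 1/2$, the optimal cost per product is asymptotic to $h\,[27\lambda\log^2(b/h)/(32\delta\bar R)]^{1/3}$, where $h$ and $b$ are the holding and backlog costs. In this regime every asymptotically optimal policy keeps nearly all willingness near the ceiling. Doing so sells nothing extra, but it gives the platform something to withdraw when a product runs short.

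## 1. Introduction

A retailer that waits weeks for deliveries can change its recommendations daily. It is therefore natural to use recommendations to absorb demand shocks that replenishment cannot reach in time. Their influence, however, outlasts the shock. A product promoted yesterday keeps drawing customers today, even if it is now scarce. The platform can offset this by promoting its other products, but only while their appeal still has room to grow.

Jiang et al. (2025) model this situation. Their platform sells $N$ products to $M$ returning customers and replenishes with lead time $L$. Recommendations raise purchase willingness toward a ceiling $\bar R$, and a fraction $\eta$ of that willingness survives each period. They derive comparative statics for one- and two-period cases and train reinforcement learning agents for the general problem. In their discussion, retention helps the platform move demand across periods. They do not study how performance depends on it. We ask: *is it good for the platform that customers remember, and how much inventory does their memory cost?*

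Our first result answers this up to a constant factor. Write $\lambda=M/N$ and $\delta=1-\eta$, and let $r$ be the unit cost of recommending. The optimal cost per product is of order

$$
\sqrt{\lambda\min\{L+1,\tau^*\}},\qquad \tau^*=\max\Big\{1,\ rN\delta,\ \sqrt{rN},\ (\lambda\delta^2)^{-1/3}\Big\}. \tag{1}
$$

Memory has two opposing effects. The term $rN\delta$ arises because forgetful customers must be reminded often. The last term arises because forgetting is what restores the platform's ability to influence them. We prove a more general law in which every customer has her own retention factor.

Our second result gives the constant. For large assortments and high service levels, the safety stock

$$
S^*=\max_{0\le w\le L+1}\Big\{\sqrt{2\lambda w\log(b/h)}-\tfrac12\lambda\delta\bar R\,w^2\Big\} \tag{2}
$$

suffices asymptotically. The first term is the classical safety stock for $w$ periods. The second is the demand that disappears in $w$ periods when the platform stops recommending a product. We prove that $S^*$ has the optimal order for every $\bar R$ and $L$. When $\bar R\le1/2$ and the lead time is long, we prove that it is asymptotically exact over all policies.

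The paper thus makes three contributions: a uniform cost law, an explicit safety-stock formula with a policy that attains it, and a structural property shared by all near-optimal policies. The lower bounds allow personalization, randomization, and arbitrary dependence on history. Their main difficulty is that a policy can save its influence for an emergency and then aim it at selected customers.

Section 2 reviews related work. Section 3 presents the model and the cost law. Section 4 develops the safety-stock formula, and Section 5 concludes. All proofs are in the appendix.

## 2. Literature Review

Three streams of work are closest to ours.

**Inventory-aware recommendation.** Demirezen and Kumar (2016) optimize a recommender system using inventory information. Jiang et al. (2024) learn replenishment and recommendation jointly in a model without carryover. Jiang et al. (2025) add the willingness dynamics studied here, and we take their model as given. These papers do not bound the optimal long-run cost.

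**Inventory with controlled demand.** Structural results are known for joint pricing and ordering (Federgruen and Heching 1999), promotions (Cheng and Sethi 1999), and reference prices (Chen et al. 2016). Gurkan, Keskin, and Parker study learning in a model with advertising and capped goodwill. Chen et al. (2024) prove that constant orders with dynamic prices are asymptotically optimal as the lead time grows. Work on opaque selling shows that steering a small part of demand keeps inventories balanced (Elmachtoub et al. 2019, Freund et al. 2023), building on the balanced allocations of Peres et al. (2010).

We borrow the idea of ordering at a constant rate and correcting on the demand side. In the constant-order and balancing results, a control affects only current demand. To our knowledge, no earlier work determines the optimal cost when the control persists and saturates.

**High service levels and limited adjustment.** Glasserman (1997) shows that under a production capacity, safety stock grows linearly in the logarithm of the shortage penalty. Cho and Meyn (2010) study reserves when supply can ramp up only at a bounded speed. In our model, forgetting limits the *acceleration* of cumulative demand. The relevant object is therefore the maximum of a Brownian motion with parabolic drift, whose law and tail are known (Groeneboom 1989, Hüsler and Piterbarg 1999). That tail suggests the form of (2). Our contribution is to prove that it governs the optimal control problem.

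## 3. Model and Insights

We use the specification from the simulation study of Jiang et al. (2025), with a long-run average objective and customer-specific retention. There are $N\ge2$ products and $M\ge N$ customers, and $\lambda=M/N$. Customer $j$ has retention factor $\eta_j\in[0,1]$ and forgetting rate $\delta_j=1-\eta_j$.

In period $t$ the platform chooses real orders $q_t^i\ge0$ and recommendation intensities $\alpha_t^{i,j}\in[0,1]$. Willingness and purchase probabilities follow

$$
R_t^{i,j}=\eta_jR_{t-1}^{i,j}+(\bar R-\eta_jR_{t-1}^{i,j})\alpha_t^{i,j},\qquad
\gamma_t^{i,j}=\frac{e^{R_t^{i,j}}}{\sum_k e^{R_t^{k,j}}}, \tag{3}
$$

where $\bar R>0$. Each customer independently demands one unit, choosing product $i$ with probability $\gamma_t^{i,j}$. Let $D_t^i$ be the total demand for product $i$, and let $\mu_t^i=\sum_j\gamma_t^{i,j}$ be its conditional mean. Unmet demand is backlogged, so net inventory satisfies

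$$
X_t^i=X_{t-1}^i+q_{t-L}^i-D_t^i .
$$

The system starts with zero inventory, zero willingness, and no outstanding orders. Period-$t$ decisions are measurable with respect to $\mathcal F_{t-1}$, the history together with any randomization used so far.

Total demand is always $M$, so we omit sales revenue and procurement cost, as is standard under backlogging. For $h,b>0$ and $r\ge0$, a policy has cost

$$
J=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\Big[\sum_i\big(h[X_t^i]^++b[X_t^i]^-\big)+r\sum_{i,j}\alpha_t^{i,j}\Big].
$$

Let $J^*$ be the infimum over all policies. In this section, $x\asymp y$ means that $x/y$ lies between positive constants depending only on $h$, $b$, and $\bar R$.

Our benchmark is a marketing plan that does not react to sales.

**Proposition 1.** *Among policies whose recommendations are deterministic, the optimal cost is $\asymp\sqrt{MN(L+1)}$.*

### 3.1. Forgetting as a Resource: A Uniform Cost Law

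Suppose the platform raises customer $j$'s willingness by $\bar Ru_j$ per product and period on average. Willingness is capped, so this is sustainable only if $u_j\le\delta_j$. Within a horizon $\tau$, each increase acts for about $\min\{\tau,1/\delta_j\}$ periods. We therefore define the *steering capacity* and the *response time* of $u=(u_j)$ by

$$
A_u(\tau)=\sum_j u_j\min\{\tau,1/\delta_j\},\qquad
\tau(u)=\inf\big\{\tau\ge1:\sqrt\tau\,A_u(\tau)\ge\sqrt{MN}\big\},
$$

with $1/0=\inf\emptyset=\infty$. At the response time, the demand that can be moved, of order $\tau A_u(\tau)$, first matches the total fluctuation, of order $\sqrt{MN\tau}$.

**Theorem 1 (Cost of Memory).** *For all $M\ge N\ge2$, $L\ge0$, $r\ge0$, and retention factors $\eta_j\in[0,1]$,*

$$
J^*\asymp\inf_{0\le u_j\le\delta_j}\Big\{\sqrt{MN\min\{L+1,\tau(u)\}}+rN\sum_ju_j\Big\}.
$$

*This order is attained either by base-stock ordering without recommendations or by constant orders with inventory-dependent recommendations.*

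Consider free recommendations, for which $u_j=\delta_j$ is best. If nobody forgets, coordination cannot improve the order in Proposition 1. If $m$ customers have no memory and the rest never forget, the response time is $\max\{1,MN/m^2\}$. Hence $\sqrt{MN}$ forgetful customers bring the cost down to the order it would have with no lead time.

### 3.2. Common Retention: When Memory Helps and When It Hurts

With one retention factor, as in Jiang et al. (2025), the minimization can be carried out.

**Corollary 1.** *If $\delta_j=\delta>0$ for all $j$, then $J^*\asymp N\sqrt{\lambda\min\{L+1,\tau^*\}}$, with $\tau^*$ as in (1).*

When $L+1\ge\tau^*$ there are four regimes.

| Largest term in $\tau^*$ | What limits the platform | Order of cost per product |
|---|---|---|
| $1$ | Demand noise within one period | $\sqrt\lambda$ |
| $rN\delta$ | The cost of sustaining a demand shift | $\sqrt{rM\delta}$ |
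| $\sqrt{rN}$ | The cost of reversing a demand shift | $\sqrt\lambda\,(rN)^{1/4}$ |
| $(\lambda\delta^2)^{-1/3}$ | The speed of forgetting | $(\lambda/\delta)^{1/3}$ |

Longer memory helps in the second regime and hurts in the fourth. The benchmark cost exceeds $J^*$ by a factor of order $\max\{1,(L+1)/\tau^*\}^{1/2}$. Jiang et al. (2025) expect the benefit of coordination to grow with scale. By this measure the kind of scale matters, because $\tau^*$ is nonincreasing in the number of customers and nondecreasing in the number of products.

## 4. A Safety-Stock Formula

We now take a common forgetting rate $\delta>0$ and let the service level grow.

### 4.1. Trading Surges against Forgetting

Put $\ell=\log(b/h)$ and $a=\lambda\delta\bar R$. Over $w$ periods, a demand surge of probability $h/b$ has size about $\sqrt{2\lambda\ell w}$. Suppose all products stand at the ceiling and the platform stops recommending one of them. Its demand rate falls by about $a$ each period, which removes $aw^2/2$ units in total. Safety stock must cover the difference for every $w\le L+1$. This heuristic gives (2).

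The maximum in (2) is attained at

$$
T=\min\{L+1,T^\circ\},\qquad T^\circ=\Big(\frac{\lambda\ell}{2a^2}\Big)^{1/3}.
$$

We call the lead time *long* if $L+1\ge T^\circ$ and *short* otherwise. With $\sigma=\sqrt{2\lambda\ell T}$ and $\kappa=(T/T^\circ)^{3/2}\in(0,1]$, direct calculation gives

$$
aT^2=\kappa\sigma/2,\qquad S^*=(1-\kappa/4)\sigma,\qquad \delta\bar RT=\kappa\ell/\sigma. \tag{4}
$$

We consider sequences of instances in which $h$ and $\bar R$ are fixed.

**Assumption 1.** *(a) $b/h\to\infty$ and $N\ge b/h$. (b) $T\to\infty$ and $\lambda T/\ell\to\infty$. (c) $rM\delta=o(S^*)$.*

Part (a) describes a high service level and a large assortment. Part (b) places the relevant surges in the range of moderate deviations, and it implies $\ell/\sigma\to0$ and $\delta T\to0$. Part (c) says that maintaining willingness is cheap relative to holding safety stock. For example, all three hold when $M=N=L=b/h=1/\delta\to\infty$ and $r$ is fixed.

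### 4.2. The Pause Policy

The following policy recommends every product to everyone and pauses a product when its sales run ahead of plan. For short lead times, its counter is a version of the cumulative-sum statistic of Page (1954). We write $\operatorname{av}(x)=N^{-1}\sum_i x^i$.

**Algorithm 1 (Pause Policy).** Fix an integer $K\ge25$ and set

$$
\tau=\lceil T/K\rceil,\qquad H=(1-1/K)\bar R,\qquad \nu=\sigma/K^2,\qquad S=S^*+9\sigma/\sqrt K .
$$

Epoch $k$ consists of periods $(k-1)\tau+1,\dots,k\tau$. Each product has a counter that starts at $\Gamma_0^i=0$.

1. *Order.* Set $q_1^i=\lambda(L+1)+S$. Afterward set $q_t^i=\lambda$ if the lead time is long, and $q_t^i=D_{t-1}^i$ if it is short.
2. *Pause.* Product $i$ is paused in epoch $k$ if and only if $\Gamma_{k-1}^i>0$. While it is paused, set $\mathrm{age}_t^i=\min\{\mathrm{age}_{t-1}^i+1,2K\tau\}$. Otherwise set $\mathrm{age}_t^i=0$.
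3. *Recommend.* Bring every customer's willingness for product $i$ to $R_t^i=H\eta^{\mathrm{age}_t^i}$.
4. *Update.* Define the withheld demand $\omega_t^i=\lambda(e^H-e^{R_t^i})/\operatorname{av}(e^{R_t})$. Let $\Omega_k^i$ and $\xi_k^i$ be the sums of $\omega_t^i$ and $D_t^i-\mu_t^i$ over epoch $k$. Set

$$
\Gamma_k^i=\begin{cases}\Gamma_{k-1}^i+\xi_k^i-\Omega_k^i+\nu&\text{if the lead time is long,}\\ [\Gamma_{k-1}^i+\xi_k^i-\Omega_k^i-\nu]^+&\text{if it is short.}\end{cases}
$$

Step 3 is feasible because $\eta R_{t-1}^i\le R_t^i\le H$.

### 4.3. Optimality of the Formula

Call a sequence of policies *neutral* if $\gamma_t^{i,j}\le(1+o(1))/N$ uniformly over products, customers, periods, and histories. Such policies never noticeably favor a product.

**Theorem 2 (Safety Stock).** *Under Assumption 1, the following statements hold.*

*(a) The pause policy is neutral and has cost at most $(1+12/\sqrt K+o(1))hNS^*$. Hence $J^*\le(1+o(1))hNS^*$.*

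*(b) If $\bar R\le1/2$ and the lead time is long, then*

$$
J^*=(1+o(1))\,hNS^*=(1+o(1))\,hN\Big(\frac{27\,\lambda\log^2(b/h)}{32\,\delta\bar R}\Big)^{1/3}.
$$

*(c) For every $\bar R$ and every lead time, $J^*\ge(e^{-\bar R}-o(1))hNS^*$. If $\bar R\le1/2$, the factor $e^{-\bar R}$ can be replaced by $1-\bar R^2/24$.*

*(d) For every $\bar R$ and every lead time, each neutral sequence of policies costs at least $(1-o(1))hNS^*$.*

The long-lead-time formula differs from the classical $\sqrt{2\lambda\ell(L+1)}$ in three ways. The lead time drops out, volume enters through a cube root, and the exponent of $\ell$ is $2/3$. The pause policy treats all customers alike, so personalization has no first-order value in case (b).

The condition $\bar R\le1/2$ allows recommendations to raise the odds of a purchase by about 65%. In that range, part (c) shows that the formula is asymptotically within 1.1% of optimal at every lead time.

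Exactness does require some restriction, because concentrating demand pools risk (Eppen 1979, van Ryzin and Mahajan 1999). Suppose the platform holds half of the products at willingness $\bar R/2$ and the rest at zero. By concavity, the sum of the classical safety stocks, $\sigma\sum_i\sqrt{\mu^i/\lambda}$, then falls a fixed fraction below $N\sigma$. This beats $NS^*$ when $\kappa\to0$.

Our last result shows that the blanket recommending in the pause policy is necessary.

**Proposition 2 (Saturation).** *In the setting of Theorem 2(b), every sequence of policies with $J=(1+o(1))J^*$ satisfies*

$$
\limsup_{n\to\infty}\frac1{nMN}\sum_{t=1}^n\sum_{i,j}\mathbb E\big[\bar R-R_t^{i,j}\big]=o(1).
$$

Raising all willingness equally leaves the choice probabilities unchanged. This is why, in their one-period model, Jiang et al. (2025) find that both products should never be recommended together. Over time the common level matters, because higher willingness decays faster. A high level lets the platform cut a product's demand quickly just by ceasing to recommend it.

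The lower bounds in Theorem 2 use (3) only through the logit probabilities and the constraint $\eta R_{t-1}^{i,j}\le R_t^{i,j}\le\bar R$. They therefore hold for any nonnegative recommendation response that respects the ceiling.

## 5. Conclusions

When recommendations persist and saturate, the speed of forgetting limits how well a platform can steer demand. We determined the resulting cost up to a constant for every memory profile. We also obtained the exact asymptotic safety stock for large assortments, high service levels, long lead times, and $\bar R\le1/2$.

Two questions remain open. We have not determined the exact constant over all policies when concentrating demand is worthwhile. Nor have we determined the dependence on the service level when $N$ is much smaller than $b/h$. The model also has symmetric products and no outside option, and relaxing these would let recommendations affect revenue as well as risk.

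---

# Appendix

We write $\langle f_t\rangle_n=n^{-1}\sum_{t=1}^n\mathbb Ef_t$. The positive constants $c$ and $C$ depend only on $\bar R$ and may change from line to line. Since willingness lies in $[0,\bar R]$, every purchase probability lies in $[e^{-\bar R}/N,e^{\bar R}/N]$.

## EC.1. Proofs for Section 3

Define the *boost* $B_t^{i,j}=R_t^{i,j}-\eta_jR_{t-1}^{i,j}$. By (3) and telescoping,

$$
0\le B_t^{i,j}\le\bar R\alpha_t^{i,j},\qquad \sum_{t=1}^nB_t^{i,j}\le\bar R(1+n\delta_j). \tag{EC.1}
$$

**Lemma EC.1.** *There is $c_0=c_0(\bar R)>0$ such that, for every policy, every $t\ge0$, and every integer $1\le w\le L+1$,*

$$
\mathbb E\|X_{t+w}\|_1\ge c_0\sqrt{MNw}-\frac{2e^{\bar R}}N\sum_j\min\{w,1/\delta_j\}\sum_{s=1}^w\sum_i\mathbb EB_{t+s}^{i,j}.
$$

*The last term can be dropped if $w=1$ or if the recommendations are deterministic.*

*Proof.* Let $\Xi^i=\sum_{s=1}^w(D_{t+s}^i-\mu_{t+s}^i)$. The summands are martingale differences. Each has conditional variance at least $e^{-2\bar R}\lambda/2$ and conditional fourth moment at most $3(\mu_{t+s}^i)^2+\mu_{t+s}^i\le C\lambda^2$.

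For martingale differences $d_s$, Burkholder's (1973) inequality states that $\mathbb E(\sum d_s)^4\le C\,\mathbb E(\sum d_s^2)^2$. It gives $\mathbb E(\Xi^i)^4\le C\lambda^2w^2$. By Hölder's inequality,

$$
\mathbb E|\Xi^i|\ge\big(\mathbb E(\Xi^i)^2\big)^{3/2}\big(\mathbb E(\Xi^i)^4\big)^{-1/2}\ge c\sqrt{\lambda w}.
$$

For any $\mathcal F_t$-measurable $Y^i$, Jensen's inequality gives $\mathbb E|Y^i|\le\mathbb E|Y^i-\Xi^i|$. Hence $\mathbb E|Y^i-\Xi^i|\ge\mathbb E|\Xi^i|/2$.

Let $\hat\mu_s$ be the mean demand vector for the willingness values $\eta_j^sR_t^{i,j}$. Orders arriving by period $t+w$ are $\mathcal F_t$-measurable, so for some $\mathcal F_t$-measurable $Y$,

$$
X_{t+w}=Y-\Xi-\sum_{s=1}^w(\mu_{t+s}-\hat\mu_s).
$$

In the two special cases the last sum is $\mathcal F_t$-measurable and can be absorbed into $Y$.

In general, the logit map satisfies $\sum_i|\partial\gamma^i/\partial R^k|=2\gamma^k(1-\gamma^k)\le2e^{\bar R}/N$ on $[0,\bar R]^N$. Therefore

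$$
\|\mu_{t+s}-\hat\mu_s\|_1\le\frac{2e^{\bar R}}N\sum_{i,j}\sum_{l=1}^s\eta_j^{s-l}B_{t+l}^{i,j}.
$$

Summing over $s$ and using $\sum_{k=0}^{w-1}\eta_j^k\le\min\{w,1/\delta_j\}$ proves the lemma. ∎

**Proof of Proposition 1.** Lemma EC.1 with $w=L+1$ gives the lower bound. For the upper bound, take $\alpha=0$, $q_1^i=\lambda(L+1)$, and $q_t^i=D_{t-1}^i$ afterward. For $t>L$ we have $X_t^i=\sum_{s=t-L}^t(\lambda-D_s^i)$, so $\mathbb E|X_t^i|\le\sqrt{\lambda(L+1)}$. ∎

**Proof of Theorem 1.**

**We first prove the lower bound.** Fix a policy, and choose a subsequence of horizons along which all the limits

$$
u_j=\lim_n\frac1{N\bar R}\sum_i\langle B_t^{i,j}\rangle_n
$$

exist. By (EC.1), $0\le u_j\le\delta_j$ and $J\ge rN\sum_ju_j$. Averaging Lemma EC.1 over $t$ gives, with $C_0=2\bar Re^{\bar R}$,

$$
J/\min\{h,b\}\ge c_0\sqrt{MNw}-C_0\,wA_u(w),\qquad 1\le w\le L+1.
$$

Let $\tau'=\min\{L+1,\tau(u)\}$ and $\epsilon=\min\{1/2,(c_0/(2C_0))^2\}$. If $\tau'<1/\epsilon$, the case $w=1$ of the lemma gives $J/\min\{h,b\}\ge c_0\sqrt{MN\epsilon\tau'}$.

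Otherwise take $w=\lfloor\epsilon\tau'\rfloor\ge\epsilon\tau'/2$. Since $1<\tau'\le\tau(u)$, continuity gives $A_u(w)\le A_u(\tau')\le\sqrt{MN/\tau'}$. Thus $wA_u(w)\le\sqrt{\epsilon MNw}$, and $J/\min\{h,b\}\ge(c_0/2)\sqrt{MNw}$. In both cases $J$ is at least a constant times $\sqrt{MN\tau'}+rN\sum_ju_j$.

**Second, we construct a policy.** By Proposition 1, it suffices to attain a cost of order $\sqrt{MN\tau(u)}+rN\sum_ju_j$ for each $u$ with $\tau(u)<\infty$. Let $\tau$ be the power of two in $[\tau(u),2\tau(u))$, and scale $u$ down until $A_u(\tau)=\sqrt{MN/\tau}$.

Order $\lambda(L+1)$ units of each product in period 1 and $\lambda$ afterward. For $t>L$, net inventory then equals $Y_t^i=\lambda t-\sum_{s\le t}D_s^i$. Note that $\sum_iY_t^i=0$ for all $t$.

Customers with $u_j=0$ receive no recommendations. For the others, let $m_j$ be the largest power of two not exceeding $\min\{\tau,1/\delta_j\}$, and let $H_j=\bar Ru_j/(2\delta_j)\le\bar R/2$. In the epoch $k\tau<t\le(k+1)\tau$, act on customer $j$ only when $t\equiv1\pmod{m_j}$. At those times set

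$$
R_t^{i,j}=\begin{cases}H_j&\text{if }Y_{k\tau}^i>0,\\ \eta_j^{m_j}H_j&\text{otherwise.}\end{cases}
$$

After the first reset, the decayed willingness at a reset lies in $[\eta_j^{2m_j}H_j,\eta_j^{m_j}H_j]$. The reset is therefore feasible, and its boost is at most $2m_j\delta_jH_j=\bar Rm_ju_j$. The distance to the ceiling is at least $\bar R/2$, so $\alpha\le2m_ju_j$. The average recommendation cost is thus at most $2rN\sum_ju_j$.

**Finally, we bound the inventory cost.** At $l$ periods after a reset, the gap between customer $j$'s two willingness levels is $g_t^j=(1-\eta_j^{m_j})H_j\eta_j^l$. Its average over an epoch is $(1-\eta_j^{m_j})^2H_j/(m_j\delta_j)$. Since $m_j\delta_j\le1$, we have $m_j\delta_j/2\le1-\eta_j^{m_j}\le m_j\delta_j$. The average therefore lies in $[\bar Rm_ju_j/8,\bar Rm_ju_j/2]$.

Let $G$ be the sum of $g_t^j$ over all customers and over one epoch. Because $\tau A_u(\tau)=\sqrt{MN\tau}$,

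$$
\frac{\bar R}{16}\sqrt{MN\tau}\le G\le\frac{\bar R}2\sqrt{MN\tau}.
$$

Write $Y=Y_{k\tau}$, and let $P$ be its number of positive coordinates. As $\sum_iY^i=0$,

$$
\sum_iY^i\gamma_t^{i,j}=\frac{e^{g_t^j}-1}{Pe^{g_t^j}+N-P}\cdot\frac{\|Y\|_1}2\ge\frac{e^{-\bar R}g_t^j}{2N}\|Y\|_1 .
$$

Also $|\gamma_t^{i,j}-1/N|\le e^{\bar R}g_t^j/N$. Purchases within the epoch are conditionally independent, so for $l\le\tau$,

$$
\mathbb E\|Y_{k\tau+l}-Y_{k\tau}\|_2^2\le M\tau+e^{2\bar R}G^2/N\le CM\tau. \tag{EC.2}
$$

It follows that

$$
\mathbb E\|Y_{(k+1)\tau}\|_2^2-\mathbb E\|Y_{k\tau}\|_2^2\le-\frac{e^{-\bar R}G}N\,\mathbb E\|Y_{k\tau}\|_1+CM\tau .
$$

Telescoping bounds the average of $\mathbb E\|Y_{k\tau}\|_1$ by $C\sqrt{MN\tau}$. By (EC.2) and the Cauchy–Schwarz inequality, the average over all periods obeys a bound of the same form. ∎

**Proof of Corollary 1.** For $\tau\ge1$, the condition $\tau(u)\le\tau$ reads $\sum_ju_j\ge\sqrt{MN/\tau}\max\{1/\tau,\delta\}$. Since $\lambda\tau\ge1$, this is compatible with $\sum_ju_j\le M\delta$ exactly when $\tau\ge\tau_0=\max\{1,(\lambda\delta^2)^{-1/3}\}$. The expression in Theorem 1 therefore equals

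$$
\sqrt{MN}\min\Big\{\sqrt{L+1},\ \inf_{\tau\ge\tau_0}\big[\sqrt\tau+rN\max\{\tau^{-3/2},\delta\tau^{-1/2}\}\big]\Big\}.
$$

The bracket is at most $2\sqrt{\tau^*}$ at $\tau=\tau^*$. It is always at least each of $\sqrt{\tau_0}$, $(rN)^{1/4}$, and $\sqrt{rN\delta}$, and hence at least $\sqrt{\tau^*}$. ∎

## EC.2. Proofs for Section 4

Limits are taken along the sequence of instances, and inequalities are asserted for all sufficiently late instances. All $o(\cdot)$ terms are uniform in time and over products.

### EC.2.1. Analysis of the Pause Policy

**Proof of Theorem 2(a).** Fix $K$. Write $V\preceq y$ if $\mathbb E[V-y]^+=o(\sigma e^{-\ell})$. This relation is preserved under sums of boundedly many terms and under multiplication by positive constants. We verify it through the bound

$$
\mathbb E[V-y]^+\le\beta^{-1}\mathbb Ee^{\beta(V-y)},\qquad\beta>0.
$$

Our goal is to show that $S-X_t^i\preceq S$ for $t>L$.

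**We first estimate the withheld demand.** Since $\delta T\to0$,

$$
\omega_t^i=(1+o(1))(1-1/K)\,a\cdot\mathrm{age}_t^i,\qquad
\mu_t^i=\lambda-\omega_t^i+\operatorname{av}(\omega_t)=(1+o(1))\lambda .
$$

Hence the policy is neutral. By (4), $a\tau^2=(1+o(1))\kappa\nu/2$, so

$$
0\le\Omega_k^i\le2K\nu=2\sigma/K. \tag{EC.3}
$$

If product $i$ is paused in epochs $k-l,\dots,k$, then $\Omega_k^i\ge(1-2/K)(\kappa\nu/2)\min\{l,2K\}$.

Let $f(x)=\int_0^x\min\{y,2\}\,dy$. Then $f(x)\le2x$ and $\sum_{l=0}^{m-2}\min\{l,2K\}\ge K^2f(m/K)-4K$. If $\Gamma_{k-m+1}^i,\dots,\Gamma_k^i$ are all positive, the product is paused in epochs $k-m+2,\dots,k$. Consequently

$$
\sum_{l=k-m+1}^k\Omega_l^i\ge\frac{\kappa\sigma}2f(m/K)-2m\nu-\frac{2\sigma}K. \tag{EC.4}
$$

**Second, we prove three tail bounds.** Independence across customers and $1+x\le e^x$ give

$$
\mathbb E\Big[e^{\sum_i\theta^i(D_t^i-\mu_t^i)}\,\Big|\,\mathcal F_{t-1}\Big]\le\exp\Big(\sum_i\mu_t^i(e^{\theta^i}-1-\theta^i)\Big).
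$$

Iterating, for deterministic coefficients $\theta_t^i=O(\ell/\sigma)$,

$$
\mathbb E\exp\Big(\sum_{t,i}\theta_t^i(D_t^i-\mu_t^i)\Big)\le\exp\Big((1+o(1))\frac\lambda2\sum_{t,i}(\theta_t^i)^2\Big). \tag{EC.5}
$$

Put $\theta=2\ell/\sigma$, so that $\lambda\tau\theta^2/2=(1+o(1))\ell/K$. With $\Xi_{k,m}^i=\sum_{l=k-m+1}^k\xi_l^i$, define

$$
G_k^i=\max_m\Big\{\Xi_{k,m}^i+3m\nu-\frac{\kappa\sigma}2f(m/K)\Big\},\qquad
U_k^i=\max_{0\le m\le k}\big\{|\Xi_{k,m}^i|-m\nu/2\big\}.
$$

The first maximum is over $0\le m\le k$, with the further restriction $m\le K$ when the lead time is short.

(i) Write $x=m/K$. By (EC.5),

$$
\mathbb Ee^{\theta G_k^i}\le\sum_m\exp\big(\ell\,[x-\kappa f(x)+7x/K]\big).
$$

In both cases $x-\kappa f(x)\le1-\kappa/2$, because either $x\le1$ or $\kappa=1$. Terms with $x>4$ occur only when $\kappa=1$, and their bracket is at most $2-x/2$. The sum is therefore at most $C_K\exp(\ell[1-\kappa/2+28/K])$, where $C_K$ depends only on $K$. Since $\theta S^*=\ell(2-\kappa/2)$ and $1/\theta=o(\sigma)$,

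$$
G_k^i\preceq S^*+14\sigma/K .
$$

(ii) Put $\beta=\theta/(4K)$, so that $\beta\nu/2=\ell/(4K^3)$. Bound $\exp(\beta\sum_iU_k^i)$ by the sum over all choices of a sign and a length $m_i$ for each product. Applying (EC.5) to each term gives

$$
\mathbb Ee^{\beta N\operatorname{av}(U_k)}\le\Big(2\sum_{m\ge0}e^{-m\ell/(8K^3)}\Big)^N\le4^N .
$$

Since $\beta\sigma/K^3=\ell/(2K^4)$ and $N\to\infty$, we obtain $\operatorname{av}(U_k)\preceq\sigma/K^3$.

(iii) For a fixed set of periods within one epoch, (EC.5) with coefficient $\sqrt K\theta$ gives $\sum_t(D_t^i-\mu_t^i)\preceq2\sigma/\sqrt K$. By (EC.3), $\sum_t(D_t^i-\lambda)\preceq2\sigma/\sqrt K+2\sigma/K$.

**Third, we treat long lead times.** Here $S-X_t^i=\sum_{s\le t}(D_s^i-\lambda)$. Since $\sum_i\xi_k^i=0$, the first $k=\lfloor t/\tau\rfloor$ epochs contribute exactly $\Gamma_k^i-\operatorname{av}(\Gamma_k)$.

Start from the last index at which the counter was nonpositive. Then (EC.4) gives $\Gamma_k^i\le G_k^i+2\sigma/K$.

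Start instead from the last index at which it was nonnegative. Only the next epoch can be paused, so (EC.3) gives $\Gamma_k^i\ge-U_k^i-2\sigma/K$.

The complete epochs thus contribute at most $G_k^i+\operatorname{av}(U_k)+4\sigma/K$. Bounds (i)–(iii) and $K\ge25$ give $S-X_t^i\preceq S$.

**Fourth, we treat short lead times.** Here $S-X_t^i=\sum_{s=t-L}^t(D_s^i-\lambda)$. This window consists of at most two partial epochs and of complete epochs $k_0+1,\dots,k$, where $k-k_0\le K$.

Let $m\le k-k_0$ be largest such that $\Gamma_{k-m+1}^i,\dots,\Gamma_k^i>0$. If $m<k-k_0$, then $\Gamma_{k-m}^i=0$, and the recursion gives

$$
\sum_{l=k_0+1}^{k-m}(\xi_l^i-\Omega_l^i-\nu)\le\Gamma_{k-m}^i-\Gamma_{k_0}^i\le0 .
$$

In either case, applying (EC.4) to the last $m$ epochs yields $\sum_{l=k_0+1}^k(\xi_l^i-\Omega_l^i)\le G_k^i+3\sigma/K$.

It remains to bound the demand received from other products, $\sum_l\operatorname{av}(\Omega_l)$. If $\Gamma_l^i>0$, then $\Xi_{l,m}^i>m\nu$ for some $m\ge1$, so $U_l^i\ge\nu/2$. Hence $\Omega_{l+1}^i\le4KU_l^i$ by (EC.3), and (ii) gives $\sum_l\operatorname{av}(\Omega_l)\preceq4\sigma/K$. Altogether,

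$$
S-X_t^i\preceq S^*+4\sigma/\sqrt K+25\sigma/K\le S .
$$

**Finally, we add up the costs.** In both cases $\sum_iX_t^i=NS$ for $t>L$. The expected inventory cost is therefore

$$
hNS+(h+b)\sum_i\mathbb E[X_t^i]^-=hNS+o(N\sigma).
$$

Willingness stays at least $\bar R/K$ below the ceiling, so $\alpha_t^{i,j}\le KB_t^{i,j}/\bar R$. By (EC.1), the recommendation cost is at most $KrMN\delta=o(NS^*)$. Since $\sigma\le4S^*/3$, the stated bound follows. As $K$ is arbitrary, $J^*\le(1+o(1))hNS^*$. ∎

### EC.2.2. Lower Bounds for Arbitrary Policies

We use two published results.

- *Kolmogorov's lower bound* (Stout 1974, Theorem 5.2.2). For each $\epsilon>0$ there are $x_0,c'>0$ with the following property. If $V$ is a sum of independent centered variables bounded by one, with total variance $s^2$, then $\mathbb P(V>xs)\ge e^{-(1+\epsilon)x^2/2}$ for $x_0\le x\le c's$.
- *Negative association* (Joag-Dev and Proschan 1983). If balls are placed in bins independently, possibly with different distributions, then increasing functions of the loads of two distinct bins have nonpositive covariance.

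Fix $\vartheta\in(0,1]$ and let $w=\lfloor\vartheta T\rfloor$. For $1\le s\le w$ define

$$
Z_t^j=\sum_ie^{R_t^{i,j}},\qquad \hat Z_{t,s}^j=\sum_ie^{\eta^sR_t^{i,j}},\qquad
\hat\gamma_{t,s}^{i,j}=\frac{e^{\eta^sR_t^{i,j}}}{\hat Z_{t,s}^j},\qquad p_{t,s}^j=1-\frac{\hat Z_{t,s}^j}{Z_{t+s}^j}\ge0,
$$

$$
\Lambda_t^i=\sum_{s,j}\hat\gamma_{t,s}^{i,j},\qquad W_t=\max_i\sum_{s,j}\hat\gamma_{t,s}^{i,j}p_{t,s}^j .
$$

Thus $\Lambda_t^i\in[e^{-\bar R}\lambda w,e^{\bar R}\lambda w]$ is the expected demand in the window if all recommending stops. The variable $W_t$ measures the most demand diverted from any one product. Let $c_t$ be the inventory cost in period $t$.

**Lemma EC.2.** *Fix $\epsilon\in(0,1/2)$. In all sufficiently late instances, for every policy and every $t$,*

$$
h^{-1}\mathbb E[c_{t+w}\mid\mathcal F_t]\ge(1-\epsilon)\sum_i\sqrt{2\ell\Lambda_t^i}-(1+3\epsilon)N\,\mathbb E[W_t\mid\mathcal F_t]-C\epsilon N\sigma .
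$$

*Proof.* Condition on $\mathcal F_t$. Write $\Lambda^i=\Lambda_t^i$, $W=W_t$, and $X^i=X_{t+w}^i$.

**We first separate the demand noise from the policy.** Generate customer $j$'s purchase in period $t+s$ in two stages. She draws a baseline product from $\hat\gamma_{t,s}^{\cdot,j}$, independently of all earlier draws. Then, with probability $p_{t,s}^j$, she is diverted and instead buys product $i$ with probability

$$
\frac{e^{R_{t+s}^{i,j}}-e^{\eta^sR_t^{i,j}}}{Z_{t+s}^j-\hat Z_{t,s}^j}.
$$

These probabilities are nonnegative because boosts are nonnegative. The two stages together produce exactly $\gamma_{t+s}^{i,j}$.

Let $\hat D^i$ count the baseline choices of product $i$ in the window, and let $V^i$ count those that are diverted. Let $Y^i$ be $X_t^i$ plus the arrivals in the window, minus $\Lambda^i$. It is $\mathcal F_t$-measurable because $w\le L+1$. We have

$$
X^i\le Y^i-(\hat D^i-\Lambda^i)+V^i,\qquad \sum_iX^i=\sum_iY^i,\qquad \mathbb EV^i\le\mathbb EW. \tag{EC.6}
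$$

Given the past, the diversions in a period are independent Bernoulli variables. Conditioning period by period therefore gives $\mathbb E\exp(\epsilon V^i-(e^\epsilon-1)W)\le1$. Put $W'=(1+\epsilon)W+\epsilon\sigma$. Since $e^\epsilon-1\le\epsilon(1+\epsilon)$ and $\sigma/\ell\to\infty$,

$$
\mathbb P(V^i>W')\le e^{-\epsilon^2\sigma}\le e^{-2\ell}. \tag{EC.7}
$$

**Second, we show that many poorly stocked products meet a surge.** Put $z^i=(1-\epsilon)\sqrt{2\ell\Lambda^i}$. The baseline choices are independent, and $\operatorname{Var}\hat D^i=(1-o(1))\Lambda^i$. Kolmogorov's bound gives

$$
\mathbb P(\hat D^i-\Lambda^i\ge z^i)\ge e^{-(1-\epsilon)\ell}.
$$

Let $I$ consist of the $\lceil\epsilon N\rceil$ products with the largest values of $z^i-Y^i$. Let $v$ be the positive part of the smallest of these values.

The number of $i\in I$ with $\hat D^i-\Lambda^i\ge z^i$ has mean at least $\epsilon e^{\epsilon\ell}Ne^{-\ell}$. This tends to infinity because $Ne^{-\ell}\ge1$. By negative association, the variance is at most the mean. Chebyshev's inequality shows that the number exceeds $2Ne^{-\ell}$ with probability $1-o(1)$.

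By (EC.7) and Markov's inequality, with probability at least $1-e^{-\ell}$, at most $Ne^{-\ell}$ products have $V^i>W'$. By (EC.6), with probability at least $1-\epsilon$, at least $Ne^{-\ell}$ products in $I$ therefore have backlog at least $[v-W']^+$. Since $be^{-\ell}=h$,

$$
b\sum_{i\in I}\mathbb E[X^i]^-\ge hN\big((1-\epsilon)v-\mathbb EW'\big). \tag{EC.8}
$$

**Finally, we add up the costs.** By (EC.6),

$$
\mathbb Ec_{t+w}=h\sum_iY^i+(h+b)\sum_i\mathbb E[X^i]^- .
$$

For $i\notin I$ we have $Y^i\ge z^i-v$. For $i\in I$, (EC.6) gives $Y^i+\mathbb E[X^i]^-\ge Y^i-\mathbb EX^i\ge-\mathbb EW$. Combining these with (EC.8),

$$
h^{-1}\mathbb Ec_{t+w}\ge\sum_{i\notin I}(z^i-v)-|I|\,\mathbb EW+N(1-\epsilon)v-N\,\mathbb EW' .
$$

The coefficient of $v$ is nonnegative. The lemma follows from $|I|\le2\epsilon N$ and $z^i\le C\sigma$. ∎

The next lemma compares what the platform gains and loses by keeping willingness below the ceiling. For $R\in[0,\bar R]^N$ with logit probabilities $\gamma$, define

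$$
y(R)=\sum_i\gamma^i(1-R^i/\bar R),\qquad \phi(R)=\sum_i\sqrt{\gamma^i/N}.
$$

**Lemma EC.3.** *Let $Z=\sum_ie^{R^i}$ and $\hat Z=\sum_ie^{\rho R^i}$, where $\rho\in[0,1]$. Then*

$$
Ne^{\rho\bar R}\Big(\frac1{\hat Z}-\frac1Z\Big)\le(1-\rho)\bar R\,\big[1-(2-e^{\bar R})y\big], \tag{EC.9}
$$

$$
1\ge\phi\ge\max\big\{1-(e^{\bar R/2}-1)^2y,\ \operatorname{sech}(\bar R/4)\big\}. \tag{EC.10}
$$

*Proof.* Put $d^i=\bar R-R^i$. By convexity,

$$
\frac{Ne^{\rho\bar R}}{\hat Z}=\frac1{\operatorname{av}(e^{-\rho d})}\le\frac1{\operatorname{av}(e^{-d})}=\sum_i\gamma^ie^{d^i}\le1+(e^{\bar R}-1)y .
$$

Also,

$$
0\le1-\hat Z/Z=\sum_i\gamma^i\big(1-e^{-(1-\rho)R^i}\big)\le(1-\rho)\bar R(1-y).
$$

Multiplying these bounds and dropping the negative term in $y^2$ gives (EC.9).

Next put $x^i=e^{-d^i/2}$, so that $\phi=\operatorname{av}(x)/\sqrt{\operatorname{av}(x^2)}\le1$. The variance of $x$ is at most $\operatorname{av}((1-x)^2)$. Hence

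$$
1-\phi\le1-\phi^2\le\frac{\operatorname{av}((1-x)^2)}{\operatorname{av}(x^2)}=\sum_i\gamma^i(e^{d^i/2}-1)^2\le(e^{\bar R/2}-1)^2y,
$$

again by convexity. Finally, with $m=e^{-\bar R/2}$ we have $\operatorname{av}((1-x)(x-m))\ge0$. Thus $(1+m)\operatorname{av}(x)\ge\operatorname{av}(x^2)+m\ge2\sqrt{m\operatorname{av}(x^2)}$, which gives $\phi\ge\operatorname{sech}(\bar R/4)$. ∎

**Proof of Theorem 2(b)–(d) and Proposition 2.** Let $y_t$ and $\phi_t$ be the averages of $y(R_t^{\cdot,j})$ and $\phi(R_t^{\cdot,j})$ over customers.

**We first bound the surge term in Lemma EC.2.** We have $\hat\gamma_{t,s}^{i,j}\ge e^{-w\delta\bar R}\gamma_t^{i,j}$, and $w\delta\to0$. Concavity of the square root gives

$$
\sum_i\sqrt{2\ell\Lambda_t^i}\ge(1-o(1))N\sqrt{2\lambda\ell w}\;\phi_t=(1-o(1))N\sigma\sqrt\vartheta\,\phi_t .
$$

**Next, we bound the diversion term.** By the definition of $W_t$,

$$
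W_t\le\sum_{s,j}e^{\eta^s\bar R}\Big(\frac1{\hat Z_{t,s}^j}-\frac1{Z_{t+s}^j}\Big).
$$

In a fixed instance, replacing $Z_{t+s}^j$ by $Z_t^j$ changes the average over $n$ periods by $O(1/n)$. This step accounts for policies that save their influence for later. Applying (EC.9) with $1-\eta^s\le s\delta$ gives

$$
\langle W_t\rangle_n\le\frac{aw(w+1)}2\big\langle1-(2-e^{\bar R})y_t\big\rangle_n+O(1/n).
$$

By (4), $aw(w+1)/2=(1+o(1))\kappa\vartheta^2\sigma/4$. Average Lemma EC.2 over $t$. Since $\epsilon$ is arbitrary, we obtain, uniformly over policies,

$$
\frac J{hN\sigma}\ge\limsup_{n\to\infty}\Big\langle\sqrt\vartheta\,\phi_t-\frac{\kappa\vartheta^2}4\big[1-(2-e^{\bar R})y_t\big]\Big\rangle_n-o(1). \tag{EC.11}
$$

**Part (b) and Proposition 2.** Here $\kappa=1$, and we take $\vartheta=1$. For $\bar R\le1/2$,

$$
\frac{2-e^{\bar R}}4-(e^{\bar R/2}-1)^2\ge\frac{2-e^{1/2}}4-(e^{1/4}-1)^2>0.007 .
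$$

Hence (EC.10) and (EC.11) give

$$
\frac J{hN\sigma}\ge\frac34+0.007\limsup_n\langle y_t\rangle_n-o(1).
$$

We have $S^*=3\sigma/4=(27\lambda^2\ell^2/(32a))^{1/3}$, so this bound and part (a) prove part (b). For an asymptotically optimal sequence, the same bound forces $\limsup_n\langle y_t\rangle_n=o(1)$. Proposition 2 follows because $\gamma_t^{i,j}\ge e^{-\bar R}/N$.

**Part (c).** Take $\vartheta=e^{-\bar R}$. We have $\phi_t\ge e^{-\bar R/2}$, and the square bracket in (EC.11) is at most $e^{\bar R}$. The right side is therefore at least $e^{-\bar R}(1-\kappa/4)-o(1)$.

If $\bar R\le1/2$, take $\vartheta=1$ instead. The bracket is then at most one, and $\phi_t\ge\operatorname{sech}(\bar R/4)\ge1-\bar R^2/32$. The claim follows from

$$
1-\bar R^2/32-\kappa/4\ge(1-\bar R^2/24)(1-\kappa/4).
$$

**Part (d).** Take $\vartheta=1$. Since $\phi=\sum_i\gamma^i/\sqrt{N\gamma^i}$, neutrality gives $\phi_t\ge1-o(1)$. It also gives $\hat\gamma_{t,s}^{i,j}\le e^{w\delta\bar R}\gamma_t^{i,j}\le(1+o(1))/N$. Therefore

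$$
W_t\le\frac{1+o(1)}N\sum_{s,j}\big(\log Z_{t+s}^j-\log\hat Z_{t,s}^j\big).
$$

Shift time as before and use $\log Z_t^j-\log\hat Z_{t,s}^j\le s\delta\bar R$. This gives $\limsup_n\langle W_t\rangle_n\le(1+o(1))\kappa\sigma/4$. Lemma EC.2 then yields $J\ge(1-\kappa/4-o(1))hN\sigma=(1-o(1))hNS^*$. ∎
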